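# Multicast Flow in Trees: Tight Thresholds for Three or More Terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider max-weight integral multicast flow in trees. Each commodity has at most $k$ terminals and occupies the subtree joining them, and all capacities are at least $\mu$. For $k=2$, Könemann, Parekh and Pritchard showed that the approximability threshold is $1+\Theta(1/\mu)$, whether the capacities are on edges, vertices or arcs.

We determine the threshold, as $\mu$ grows, for every fixed $k\ge3$, and find that the three versions separate. With edge or vertex capacities it is $1+\Theta(\log\mu/\mu)$, for both packing and covering. With arc capacities the threshold for packing is $1+\Theta(1/\sqrt\mu)$; here our algorithm is randomized. The algorithms round the natural LP, and their guarantees do not depend on the size of the tree. The matching NP-hardness results and integrality gaps hold with three terminals, even when the tree is a spider.

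## 1 Introduction

In the *weighted multicast problem on trees* ($k$-WMT), the input is a tree $T=(V,E)$ and a set $D$ of commodities. Commodity $d$ has a weight $w_d\ge0$ and at most $k$ *terminals*: a source and one or more receivers. Let $T_d$ be the smallest subtree containing them. One unit of $d$ consumes one unit of capacity on each edge of $T_d$ (edge-$k$-WMT), on each vertex of $T_d$ (vertex-$k$-WMT), or on each arc obtained by orienting $T_d$ away from the source (arc-$k$-WMT). Capacities are positive integers or $\infty$. We seek integral amounts $y_d\ge0$ that respect the capacities and maximize $w\cdot y$. In $k$-WMT-*cover* the capacities are finite lower bounds and $w\cdot y$ is minimized. Throughout, $\mu$ is the smallest capacity.

The case $k=2$ is integral multicommodity flow in trees. Garg, Vazirani and Yannakakis [9] proved its edge version APX-hard. Chekuri, Mydlarz and Shepherd [4] gave a 4-approximation, which Harb [10] recently improved to $5/2$. Könemann, Parekh and Pritchard [11] settled the effect of large capacities: in all three versions, for packing and for covering, the best possible ratio is $1+\Theta(1/\mu)$. Their algorithms rest on counting lemmas, which depend on a path having exactly two ends.

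We ask what a third terminal does to this threshold. On stars it does nothing, since there edge-$k$-WMT is a column-sparse packing problem and has ratio $1+O(k/\mu)$ for $\mu\ge 2k$ [15]. General trees behave differently.

**Results.** Let OPT be the optimal value of the natural LP relaxation. All implicit constants are absolute. Our first result is that with edge or vertex capacities, a bounded number of extra terminals costs at most a logarithm.

**Theorem 1.** *Let $k,\mu\ge2$. For edge- and vertex-$k$-WMT, a deterministic polynomial-time algorithm finds a feasible solution of weight at least $(1-O(k\log(k\mu)/\mu))\,\mathrm{OPT}$. For feasible instances of edge- and vertex-$k$-WMT-cover, such an algorithm finds a solution of weight at most $(1+O(k\log(k\mu)/\mu))\,\mathrm{OPT}$.*

Iterated relaxation can halve the *number* of fractional variables at an additive cost of $O(k)$. To stop after $O(\log(k\mu))$ rounds we must control their *weight*. Rounding each weight class separately would do this, but the errors of the classes would add up. We make each class counteract the error left by the heavier ones.

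The logarithm is necessary. Recall that a *spider* is a tree with one vertex of degree greater than two. Two-terminal instances on spiders are solvable exactly in polynomial time [11].

**Theorem 2.** *There is $\epsilon>0$ such that, for every fixed $\mu\ge3$, it is NP-hard to approximate 3-WMT or 3-WMT-cover, with edge or vertex capacities, within $1+\epsilon\log\mu/\mu$. This holds on spiders with unit weights. The integrality gap is also at least $1+\epsilon\log\mu/\mu$.*

With arc capacities the exponent itself changes.

**Theorem 3.** *For arc-$k$-WMT, a randomized polynomial-time algorithm finds a feasible solution of expected weight at least $(1-O(k/\sqrt\mu))\,\mathrm{OPT}$.*

**Theorem 4.** *There is $\epsilon>0$ such that, for every fixed $\mu\ge1$, it is NP-hard to approximate arc-3-WMT on spiders within $1+\epsilon/\sqrt\mu$. The integrality gap is also at least $1+\epsilon/\sqrt\mu$.*

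As $\mu\to\infty$, the packing thresholds are therefore as follows.

| Capacities | $k=2$ [11] | fixed $k\ge3$ |
|---|---|---|
| edge or vertex | $1+\Theta(1/\mu)$ | $1+\Theta(\log\mu/\mu)$ |
| arc | $1+\Theta(1/\mu)$ | $1+\Theta(1/\sqrt\mu)$ |

**Related Work.** Emek, Kutten, Shalom and Zaks [8] gave a greedy $k$-approximation for unweighted packing of $k$-leaf subtrees under edge and vertex capacities, and left the weighted problem open. Chakaravarthy and Roy [3] gave a 2-approximation for weighted subtrees under uniform vertex capacities. Randomized rounding [16] gives ratio $1+O(\sqrt{\log|V|/\mu})$ when $\mu=\Omega(\log|V|)$. For $k\ge3$ on general trees, we know of no earlier ratio that tends to 1 with $\mu$ independently of the instance size.

The logarithm comes from the discrepancy of permutations. Bohus [1] proved a logarithmic upper bound for any fixed number of permutations, and our Lemma 7 is his argument, stopped early. Newman, Neiman and Nikolov [13] proved a matching lower bound for three permutations, with consequences for LP rounding in bin packing (see also [7]). Theorem 2 uses their permutations. The new ingredient is a gadget in which their obstruction appears exactly when a variable of another problem is fractional.

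### 1.1 Formulation

For $C\subseteq D$ let $C_v=\{d\in C:v\in T_d\}$, and write $y(C)=\sum_{d\in C}y_d$. The LP relaxation of vertex-$k$-WMT is

$$\text{maximize } w\cdot y\text{ over } y\ge\mathbf 0\text{ subject to } y(D_v)\le c_v\text{ for all }v\in V.$$

The other relaxations are analogous. Our packing algorithms never exceed the ceiling of the LP solution, so they also handle integral upper bounds such as $y_d\le1$. The hardness results need no such bounds.

We root $T$ arbitrarily. The *top* of a subtree is its vertex nearest the root. A path is *vertical* if its top is one of its ends. Each vertex counts as its own ancestor and descendant.

### 1.2 Overview of Paper

Section 2 proves Theorem 1 and Section 3 proves Theorem 3. Section 4 contains both hardness results. These three sections are independent of one another. Section 5 lists some remaining questions.

## 2 Edge-WMT and Vertex-WMT Approximation

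Subdividing each edge turns edge loads into vertex loads, so we consider only vertex loads. A *colouring* of a set $C$ of commodities is a vector $\chi\in[-1,1]^C$. Commodity $d$ is *fractional* if $|\chi_d|<1$. The main tool is the following lemma, proved in Section 2.3.

**Lemma 5 (Balancing Lemma).** *For $0<\varepsilon\le1$, we can find in polynomial time a colouring $\chi$ of $D$ whose fractional commodities have total weight at most $\varepsilon w(D)$, and such that for all $v$,*

$$|\chi(D_v)|\le\varepsilon|D_v|+O(k\log(k/\varepsilon)).$$

We use it to round one binary digit at a time, following Lovász, Spencer and Vesztergombi [12].

**Lemma 6.** *Given a rational vector $y\ge\mathbf0$ and $0<\varepsilon\le1$, we can find in polynomial time integral vectors $y^-,y^+$ between $\lfloor y\rfloor$ and $\lceil y\rceil$ such that, with $\Gamma=O(k\log(k/\varepsilon))$ and for all $v$,*

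$$w\cdot y^-\ge(1-\varepsilon)\,w\cdot y,\qquad y^-(D_v)\le(1+\varepsilon)\,y(D_v)+\Gamma,$$
$$w\cdot y^+\le(1+\varepsilon)\,w\cdot y,\qquad y^+(D_v)\ge(1-\varepsilon)\,y(D_v)-\Gamma.$$

*Proof.* We first construct $y^-$. Let $P=\lceil\log_2|D|\rceil$, and round each coordinate up to a multiple of $2^{-P}$. This adds at most 1 to each load. Then, for $p=P,\dots,1$, do the following.

1. Let $D'$ consist of the commodities whose current value is an odd multiple of $2^{-p}$.
2. Apply Lemma 5 to $D'$ with $\varepsilon_p=\varepsilon2^{-p-2}$, and negate $\chi$ if necessary so that $w\cdot\chi\ge0$.
3. Replace every fractional coordinate of $\chi$ by $-1$, and add $2^{-p}\chi$ to the current vector.

After this iteration all values are multiples of $2^{-p+1}$, and no value has crossed an integer. Each commodity of $D'$ had value at least $2^{-p}$. Hence the iteration loses at most a $2\varepsilon_p$ fraction of the weight, and a load $\ell$ becomes at most

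$$(1+\varepsilon_p)\ell+2^{-p}\,O(k(\log(k/\varepsilon)+p)).$$

Since $\sum_p2\varepsilon_p\le\varepsilon/2$, $e^{\varepsilon/2}\le1+\varepsilon$ and $\sum_pp2^{-p}=O(1)$, the bounds for $y^-$ follow. For $y^+$, round down initially, arrange $w\cdot\chi\le0$, and replace fractional coordinates by $+1$. The same estimates apply. ∎

*Proof of Theorem 1.* Let $y^*$ be an optimal LP solution. Take $\varepsilon=1/\mu$ and $\theta=(\Gamma+1)/\mu$.

For packing we may assume $\theta<1$, since otherwise the zero solution suffices. Apply Lemma 6 to $(1-\theta)y^*$. The load of $y^-$ at a vertex of finite capacity is at most $(1-\Gamma/\mu)c_v+\Gamma\le c_v$, and its weight is at least $(1-\theta-1/\mu)\mathrm{OPT}$.

For covering, apply Lemma 6 to $(1+2\theta)y^*$. As $\mu\ge2$, we have $(1-1/\mu)(1+2\theta)\ge1+\Gamma/\mu$, so $y^+$ is feasible. Its weight is at most $(1+1/\mu)(1+2\theta)\mathrm{OPT}$. ∎

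### 2.1 Equal Weights

**Lemma 7.** *Given $C\subseteq D$ and an integer $r\ge1$, we can efficiently find a colouring of $C$ with at most $|C|/2^r$ fractional commodities and with $|\chi(C_v)|\le16kr$ for all $v$.*

*Proof.* Add a new root above the old one. Using $[\cdot]$ for indicators, define

$$a_d(u)=[u\in T_d]-|\{\text{children of }u\text{ in }T_d\}|.$$

The sum of $a_d(u)$ over the descendants $u$ of $v$ telescopes to $[v\in T_d]$. In particular, the sum over all vertices is zero. A positive value of $a_d$ equals 1 and occurs at a terminal, so $\sum_u|a_d(u)|\le2k$.

Start with $\chi=\mathbf0$ and perform $r$ rounds. In each round, let $F$ be the set of fractional commodities. For each $d\in F$ and each $u$, place $|a_d(u)|$ *tokens* at $u$, each with value $\operatorname{sign}(a_d(u))\chi_d$. List the tokens in a preorder of the tree. Cut the list into consecutive groups of $4k$, leaving fewer than $4k$ tokens over. There are at most $|F|/2$ groups.

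Consider the polytope of colourings that preserve the total value of every group and every coordinate outside $F$. Move to an extreme point. At most $|F|/2$ commodities remain fractional.

The tokens at the descendants of $v$ are consecutive, so they consist of whole groups and fewer than $8k$ other tokens. Each token changes by at most 2. Thus the round changes $\chi(C_v)$ by at most $16k$. ∎

### 2.2 Counteracting an Existing Error

Suppose a set $L$ is already coloured. We can force the error of a new set $C$ to oppose that of $L$ wherever $C$ has small load. The price is a number of fractional commodities proportional to $|L|$.

**Lemma 8.** *Let $L,C\subseteq D$ be disjoint, let $r\ge1$ be an integer, let $H>0$, and put $\Delta=16kr$. Any colouring $\chi$ of $L$ can be efficiently extended to $C$ so that*

*(a) at most $|C|/2^r+3kH|L|$ commodities of $C$ are fractional;*

*(b) $|\chi(C_v)|\le3\Delta$ for every $v$;*

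*(c) $\chi(L_v)\chi(C_v)\le0$ whenever $|C_v|\le H$.*

*Proof.* Let $F=\{v:L_v\ne\varnothing\}$. Whenever $v\in F$ has a child $u$ with $L_u=L_v$, select the edge to one such child. The selected edges partition $F$ into vertical paths, called *segments*, on each of which $L_v$ is constant.

We count the segments by their lowest vertices. If such a vertex has at most one child in $F$, then it is a terminal of a commodity in $L$, or the parent of the top of one. This accounts for at most $(k+1)|L|$ segments. The vertices of $F$ with two or more children in $F$ are no more numerous than those with none, and the latter are terminals. So there are at most $3k|L|$ segments.

Call $v$ *light* if $|C_v|\le H$. In each segment that has a light vertex, *mark* the highest one. Give colour 0 to every commodity of $C$ containing a mark. There are at most $3kH|L|$ of these. Let $C'$ be the rest of $C$.

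For a marked segment $\sigma$, let $C^\sigma$ consist of the commodities of $C'$ that meet $\sigma$ below its mark. Such a commodity avoids the mark, so its top lies in $\sigma$ below the mark. If two subtrees intersect, one contains the top of the other. It follows that commodities from different sets $C^\sigma$ are vertex-disjoint.

For each marked $\sigma$, repeat the following $\Delta$ times: from the remaining members of $C^\sigma$, remove an inclusion-minimal subfamily that covers the same vertices of $\sigma$ as they all do. Let $K^\sigma$ be the set of removed commodities and let $K=\bigcup_\sigma K^\sigma$. Every vertex of $\sigma$ lies in at least $\Delta$ members of $K^\sigma$ or in no member of $C^\sigma\setminus K^\sigma$.

The commodities meet $\sigma$ in intervals, and a minimal cover by intervals covers no point three times. So each vertex of $\sigma$ lies in at most $2\Delta$ members of $K^\sigma$. For an arbitrary vertex $u$, the members of $K_u$ all come from a single $K^\sigma$, and all contain the lowest ancestor of $u$ in $\sigma$. Hence $|K_u|\le2\Delta$ everywhere.

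Colour $K^\sigma$ with $-1$ if $\chi(L_v)\ge0$ on $\sigma$, and with $+1$ otherwise. Colour $C'\setminus K$ by Lemma 7. This gives (a) and (b).

Property (c) is trivial outside $F$. If $v$ is a light vertex of a segment $\sigma$, then $C'_v\subseteq C^\sigma$. Either $K^\sigma$ is the only contributor to $\chi(C_v)$, or it contributes at least $\Delta$ in absolute value while the rest contribute at most $\Delta$. In both cases (c) holds. ∎

### 2.3 Proof of Lemma 5

Set $\Delta=16kr$, $H=3\Delta/\varepsilon$ and $B=12kH/\varepsilon=576k^2r/\varepsilon^2$, where $r$ is the least positive integer for which $2^r\ge2B/\varepsilon$. Then $r=O(\log(k/\varepsilon))$. Give colour 0 to the commodities of weight zero. For each integer $j$, let $C^j$ be the class of commodities with weight in $(B^{j-1},B^j]$.

Treat even and odd indices separately. Within each parity, process the nonempty classes in decreasing order, applying Lemma 8 with $C=C^j$ and $L=C^{j+2}\cup C^{j+4}\cup\cdots$. This maintains the invariant

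$$|\chi(L_v)|\le3\Delta+\varepsilon|L_v|.$$

Indeed, if $|C_v|\le H$, then (b) and (c) bound the new absolute error by $\max\{|\chi(L_v)|,3\Delta\}$. Otherwise the error grows by at most $3\Delta=\varepsilon H\le\varepsilon|C_v|$. Adding the two parities gives $|\chi(D_v)|\le6\Delta+\varepsilon|D_v|$.

By (a), the fractional weight in $C^j$ is at most $B^j|C^j|/2^r+3kHB^j|L|$. The first term is at most $Bw(C^j)/2^r\le\varepsilon w(C^j)/2$. Charge the second term equally to the members of $L$. A commodity $d\in C^i$ is charged a total of at most

$$3kH\sum_{j\le i-2}B^j\le 6kH\,w_d/B=\varepsilon w_d/2.$$

Thus the total fractional weight is at most $\varepsilon w(D)$. ∎

## 3 Arc-WMT Approximation

Each arc points up or down. Identify it with its lower endpoint, in one copy of $T$ for upward arcs and in another for downward arcs. Arc capacities then become vertex capacities in a rooted forest.

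The upward arcs of a commodity form at most one vertical path. If we add its receivers one at a time, each contributes at most one vertical path of new downward arcs. So every commodity is a disjoint union of at most $k$ vertical paths, which we call its *pieces*.

**Procedure SampleAndRepair**

1. Find an optimal LP solution $y^*$.
2. Independently choose $R_d\in\{\lfloor y_d^*\rfloor,\lceil y_d^*\rceil\}$ with expectation $y_d^*$.
3. Give the $i$th piece of $d$ its own variable $z_{d,i}\in[0,R_d]$, and maximize $\sum_{d,i}w_dz_{d,i}$ subject to the capacities.
4. Return $\widehat y_d=\min_iz_{d,i}$.

The incidence matrix of vertical paths is a network matrix, hence totally unimodular [17, §13.3]. So we can take $z$ integral, and $\widehat y$ is feasible.

For the analysis only, split each commodity into copies with values in $(0,1]$, at most one of them nonintegral. Each copy is sampled independently with probability equal to its value. For a piece $p$ of a copy, let $y_p$ be that value and let $R_p\in\{0,1\}$ be the outcome.

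**Lemma 9.** *There is a random vector $z$, indexed by these pieces, that always satisfies the capacities and $0\le z_p\le R_p$, and has $\mathbb E z_p\ge(1-O(1/\sqrt\mu))y_p$ for all $p$.*

*Proof of Theorem 3.* We have $\sum_dw_d(R_d-\widehat y_d)\le\sum_{d,i}w_d(R_d-z_{d,i})$. Step 3 minimizes the right side. By Lemma 9, summed over copies, its expectation is $O(k/\sqrt\mu)\mathrm{OPT}$. Finally, $\mathbb E[w\cdot R]=\mathrm{OPT}$. ∎

### 3.1 Proof of Lemma 9

We may assume $\mu\ge16$. Order the pieces by nondecreasing depth of their tops, as in the contention resolution scheme of [5]. Each piece will give up some flow when the pieces shortly before it were oversampled.

Let $P_v$ be the ordered set of pieces containing $v$. For a set $S$ of pieces, put $X(S)=R(S)-y(S)$. For $v\in p$, a *tail of $p$ at $v$* is a possibly empty set of consecutive members of $P_v$ ending just before $p$. Let $M\ge\mu$ and $m\in[\sqrt M,M]$ be powers of two. Define $W_p(M,m)$ as the maximum of $|X(S)|$ over all tails $S$ of $p$ with $y(S)\le2m$, at vertices of capacity at most $M$. Set it to zero if $p$ has no such vertex.

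**Claim 10.** $\mathbb E\,W_p(M,m)^6=O(Mm^2)$.

*Proof.* Let $v_0$ be the highest vertex of $p$ with capacity at most $M$. Let $Q$ be the set of members of $P_{v_0}$ preceding $p$. Then $y(Q)\le M$. The pieces in $Q$ belong to distinct copies, so their outcomes are independent.

An earlier piece containing $v\in p$ contains all of $p$ above $v$. Thus the sets of earlier pieces containing $v$ form a decreasing chain in $Q$ as $v$ descends from $v_0$. Every relevant tail is therefore of the form $A\cap B$, where $A$ is a prefix of one fixed ordering of $Q$ and $B$ is a prefix of another.

For $i=1,\dots,M/m$, let $A_i$ be the longest prefix of the first ordering with $y(A_i)\le im$. Let $B_i$ be the longest prefix of the second with $y(A_i\cap B_i)\le3m$. Suppose $y(A\cap B)\le2m$, and choose $i$ with $(i-1)m\le y(A)\le im$. Then $A\subseteq A_i$ and $y(A_i\cap B)\le3m$, so $B\subseteq B_i$.

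Now apply Doob's $L^6$ inequality twice, as in Cairoli [2]. Apply it first to $\max_{B\subseteq B_i}|X(A\cap B)|$, which is a submartingale in $A$, and then to the martingale $X(A_i\cap B)$. This gives

$$\mathbb E\max_{A\subseteq A_i,\,B\subseteq B_i}X(A\cap B)^6\le(6/5)^{12}\,\mathbb E\,X(A_i\cap B_i)^6=O(m^3),$$

where the maxima range over prefixes. The last bound holds because the summands are independent, centred, bounded by 1, and have total variance at most $3m$. Summing over $i$ proves the claim. ∎

Write $x^+=\max\{x,0\}$. Put $\lambda(M,m)=M^{3/8}m^{1/8}$ and

$$\theta_p=\min\Big\{1,\ \sum_{M,m}\frac8m\big(2W_p(M,m)-\lambda(M,m)\big)^+\Big\}.$$

Since $(x-\lambda)^+\le x^6/\lambda^5$, Claim 10 bounds the expectation of the $(M,m)$ term by $O(M^{-1/2}(m/M)^{3/8})$. Hence $\mathbb E\theta_p=O(1/\sqrt\mu)$. Moreover, $\theta_p$ depends only on other pieces that meet $p$, so it is independent of $R_p$. It suffices to show that

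$$\sum_{p\in P_v}(1-\theta_p)R_p\le c_v+O(\sqrt{c_v})\tag{1}$$

whenever $c_v$ is finite. We can then take $z_p=(1-\theta_p)R_p/(1+O(1/\sqrt\mu))$.

Fix $v$, let $M$ be the power of two in $[c_v,2c_v)$, and write $\lambda_m=\lambda(M,m)$. Let $m_0\ge4$ be the least power of two that is at least $\sqrt M$. For $p\in P_v$, consider the total $y$-value of $p$ and all later members of $P_v$. Put $p$ in the group $G_m$, where $m\ge m_0$ is the least power of two bounding this total. The groups $G_M,G_{M/2},\dots,G_{m_0}$ are consecutive in $P_v$. As $y_p\le1$, if $G_{2m}\ne\varnothing$ and $m\ge m_0$ then $y(G_m)\ge m/2-1\ge m/4$.

Let $G'_m$ be the initial part of $G_m$ ending at its last member $p$ with $\theta_p<1$, or the empty set if there is none. Put $x_m=X(G_m')^+$. For this last member, $G'_m\setminus\{p\}$ is a tail of $y$-value at most $m$, and $2W_p(M,m)<\lambda_m+m/8$. Thus $x_m\le\lambda_m+1+m/16$, that is,

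$$e_m:=(x_m-\lambda_m-1)^+\le m/16.$$

Set $e_{2M}=0$.

If $m<M$ and $p\in G_m$, then $G'_{2m}$ is the difference of two tails of $p$, each of $y$-value at most $2m$. So $2W_p(M,m)\ge x_{2m}$. As $\lambda_m\le\lambda_{2m}$ and $8e_{2m}/m\le1$, we get $\theta_p\ge8e_{2m}/m$. This also holds trivially for $m=M$. Therefore

$$\sum_{p\in G_m}(1-\theta_p)R_p\le\Big(1-\frac{8e_{2m}}m\Big)\big(y(G_m)+x_m\big)\le y(G_m)+\lambda_m+1+e_m-e_{2m}.$$

Summing over $m$ gives at most $c_v+\sum_m(\lambda_m+1)+e_{m_0}=c_v+O(\sqrt M)$. This proves (1). ∎

## 4 Hardness of Approximation

Both reductions start from 3-bounded three-dimensional matching. An instance has three classes of $q$ elements each, and a family of triples with one element from each class. Each element lies in at most three triples, and we may assume it lies in at least one.

**Theorem 11 (Petrank [14]).** *For some $0<\delta\le1/2$, it is NP-hard to distinguish instances that have a perfect matching (yes-instances) from those in which every matching has at most $(1-\delta)q$ triples (no-instances).*

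In a no-instance, every nonnegative integral vector $\hat t$ indexed by the triples satisfies

$$\sum_x\Big|\sum_{\tau\ni x}\hat t_\tau-1\Big|\ge\delta q/4.\tag{2}$$

Indeed, suppose $b$ elements contribute to the sum. The triples in the support of $\hat t$ that avoid these elements form a matching of size at least $q-b-3b$.

In both reductions, a *fractional* perfect matching will give a fractional solution with the same value as in the yes case. The integrality gaps then follow by applying the reductions to disjoint copies of the instance $\{000,011,101,110\}$. This is a no-instance in which the all-$\frac12$ vector is a fractional perfect matching.

We raise the minimum capacity by means of *filler* commodities, an idea from [11].

### 4.1 Edge and Vertex Capacities

**Chains.** A *chain* consists of sets $\varnothing=S_0\subseteq S_1\subseteq\dots\subseteq S_m$ of commodities and integer bounds $0=b_0\le\dots\le b_m$. Suppose we have a collection of chains in which every commodity belongs to exactly three of the final sets $S_m$. We build a spider with one leg for each chain.

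For packing, number the edges of the leg $m,m-1,\dots,0$ from the centre outwards, and give edge $j$ capacity $b_j+\mu$. A commodity in $S_j\setminus S_{j-1}$ has a terminal at the outer end of edge $j$. Add a filler commodity joining the centre to the tip of the leg. For covering, do the same with the sets $S_m\setminus S_{m-j}$ and bounds $b_m-b_{m-j}$. All weights are 1.

Given a feasible solution $y$, we define the *defect* $s$ of a chain.

- In packing, the filler has value $\mu-\phi$ for some $\phi\ge0$, and $y(S_j)\le b_j+\phi$. Put $s=b_m-y(S_m)+3\phi$.
- In covering, the filler has value $\mu+\phi$ for some $\phi\ge0$, and $y(S_m)-y(S_j)+\phi\ge b_m-b_j$. Put $s=y(S_m)-b_m+3\phi$.

In both cases $s\ge2\phi$, and

$$y(S_j)\le b_j+s\ \text{ for all }j,\qquad y(S_m)\ge b_m-s.\tag{3}$$

Let $Z=\sum(b_m/3+\mu)$, summed over the chains, and let $\Lambda$ be the total defect. The objective value is $Z-\Lambda/3$ for packing and $Z+\Lambda/3$ for covering. A nonnegative vector with $y(S_j)=b_j$ throughout extends to a feasible solution of value $Z$ in both problems.

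**Three permutations.** Let $h=\lfloor\log_3\mu\rfloor$ and write $0,\dots,3^h-1$ with $h$ ternary digits. For $c\in\{0,1,2\}$, let $\pi_c$ order them lexicographically, with the digits ranked $c,c+1,c+2$ modulo 3. These are the permutations of [13], and we need a variant of the bound proved there. Let $\|t\|$ be the distance from $t$ to the nearest integer.

**Lemma 12.** *Let $z_i=u_i-t\,[i\text{ is even}]$, where the $u_i$ are integers and $t$ is real. Let $M_c$ be the largest sum of $z$ over a possibly empty prefix of $\pi_c$. Then*

$$M_0+M_1+M_2-\tfrac32\textstyle\sum_iz_i\ge h\|t\|/4.$$

*Proof.* A *block* consists of the numbers with given leading digits. Let $\Phi(I)$ be the left side, computed within block $I$. It is nonnegative for singletons.

Let $I$ have sub-blocks $I_0,I_1,I_2$ with sums $a_0,a_1,a_2$, indexed modulo 3. In the three orders, the sub-blocks preceding $I_i$ have sums $0$, $a_{i-1}$ and $a_{i-1}+a_{i+1}$. Consequently

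$$\Phi(I)\ge\Phi(I_i)+(a_{i-1}-a_{i+1})/2.$$

The sets $I_0$ and $I_1$ are adjacent intervals of the same odd length, so their numbers of even members differ by one. Hence $|a_0-a_1|\ge\|t\|$. The three differences $a_{i-1}-a_{i+1}$ sum to zero, so one of them is at least $\|t\|/2$. Induction over the $h$ levels completes the proof. ∎

**The gadget.** Let $n=(3^h+1)/2$, the number of even integers in our range. Each triple $\tau$ gets ten ordered lists $A_1,\dots,A_5,B_1,\dots,B_5$ of $n$ commodities each, and a set $U$ of commodities indexed by $0,\dots,3^h-1$. It has the following fourteen chains, where $A_6=A_1$.

- (a) For each $i$, the set $S_j$ consists of the first $j$ members of each of $A_i$ and $B_i$, and $b_j=j$, for $0\le j\le n$.
- (b) For each $i$, the set $S_j$ consists of the last $j$ members of each of $B_i$ and $A_{i+1}$, and $b_j=j$, for $0\le j\le n$.
- (c) The set $S_j$ consists of the first $j$ members of each of $A_1$ and $A_2$, and the first $2j$ members of the concatenation $B_1B_2$. Here $b_j=2j$, for $0\le j\le n$.
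- (d) For each $c\in\{0,1,2\}$ and $0\le j\le3^h$, let $b_j$ count the even numbers among the first $j$ of $\pi_c$. The set $S_j$ consists of the corresponding $j$ members of $U$ and the first $b_j$ members of $B_{3+c}$.

Assign $A_3,A_4,A_5$ to the three elements of $\tau$. Each element $x$ gets a chain with $m=1$ and $b_1=n$, in which $S_1$ is the union of the lists assigned to $x$. Every commodity is now in exactly three chains. Since $n\le\mu$, we have $Z=O(q\mu)$.

Chains (a) and (b) make the lists agree, (c) keeps their prefix sums below a line, and (d) makes the slope of that line nearly integral. The next lemma makes this precise. Write $A_i(j)$ and $B_i(j)$ for the total value of the first $j$ members of these lists.

**Lemma 13.** *In a feasible integral solution, let $\sigma$ be the total defect of the fourteen chains of a gadget, and let $t=A_1(n)/n$. Then $|A_i(n)-tn|=O(\sigma)$ for all $i$, and $\|t\|=O(\sigma/h)$.*

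*Proof.* Applying (3) to (a) and (b) gives

$$A_i(j)+B_i(j)\le j+\sigma,\qquad B_i(j)+A_{i+1}(j)\ge j-2\sigma.$$

So $A_{i+1}(j)\ge A_i(j)-3\sigma$. Going around the cycle, every $A_i(j)$ and every $j-B_i(j)$ is within $O(\sigma)$ of $A_1(j)$. This proves the first assertion.

Let $G(j)=A_1(j)-tj$, so that $G(0)=G(n)=0$. Chain (c) gives

$$2G(j)\le G(\min\{2j,n\})+G(\max\{2j-n,0\})+O(\sigma).$$

At least one of the two values of $G$ on the right is zero. Taking $j$ to maximize $G$, we obtain $\max G=O(\sigma)$. Hence $B_i(j)\ge(1-t)j-O(\sigma)$ for all $i$ and $j$.

Let $u_i$ be the values of the commodities in $U$, and define $z$ as in Lemma 12. The upper bounds in (3), applied to (d), give $M_c=O(\sigma)$ for each $c$. The lower bound gives $\sum_iz_i\ge-O(\sigma)$. Lemma 12 now yields $h\|t\|=O(\sigma)$. ∎

*Proof of Theorem 2.* Let $(t_\tau)$ be a fractional perfect matching. In the gadget of $\tau$, give value $t_\tau$ to the members of each $A_i$ and to the even members of $U$. Give value $1-t_\tau$ to the members of each $B_i$, and 0 to the odd members of $U$. Every chain holds with equality, so we obtain value $Z$. In a yes-instance this solution can be taken integral.

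Now consider a feasible integral solution for a no-instance. Let $\hat t_\tau$ be an integer nearest to the parameter $t$ of the gadget of $\tau$. Lemma 13, together with (3) for the element chains, bounds the left side of (2) by $O(\Lambda/h+\Lambda/n)$. This is $O(\Lambda/h)$, since $n\ge h$. Thus $\Lambda=\Omega(qh)$, and the objective differs from $Z$ by $\Omega(Z\log\mu/\mu)$.

For vertex capacities, move each edge's capacity to its outer endpoint. Every commodity contains the centre, so the constraints are unchanged. Give the centre capacity $\infty$ for packing. For covering give it requirement $\mu$, which the fillers already meet. ∎

### 4.2 Arc Capacities

A multicast can use an interval of one leg in the outward direction while reaching the centre along inward arcs. We exploit this with nested intervals, a device familiar from lower bounds for machine scheduling [6]. Each of $\mu$ levels will contribute an error, and the errors will accumulate like a random walk.

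*Proof of Theorem 4.* Let $\nu$ be the number of triples, so $q\le\nu\le3q$. By taking disjoint copies we may assume $\nu\ge\mu$.

Every arc will have a *price*, and the weight of a commodity is the total price of its arcs. Arcs directed towards the centre have price zero and infinite capacity. Let $Z$ be the sum of price times capacity over the outward arcs. A feasible solution then has weight $Z-\Lambda$, where $\Lambda$ is the total price of the unused outward capacity.

One leg, the *trunk*, has $(3\nu\mu)^\mu$ edges, which is polynomial for fixed $\mu$. Its outward arcs have capacity $\mu$ and equal prices summing to 1. Write $|I|$ for the total price of an interval $I$ of the trunk.

The other legs are *counters*. A counter with target $b$ and price $\ell$ has two edges. Its inner and outer outward arcs have capacities $b+\mu$ and $\mu$ respectively, and each has price $\ell$. A filler commodity runs from the centre to its tip. If the other commodities put load $g$ on the inner arc only, the unused capacities of the two arcs differ by $|g-b|$. So the counter contributes at least $\ell|g-b|$ to $\Lambda$.

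The whole trunk is the *block* of level 0. Each block $I$ of level less than $\mu$ is cut into $3\nu\mu$ equal *children*, which are blocks of the next level. Give each triple a run of $3\mu$ consecutive children, and assign $\mu$ of these to each of its elements. For each such $I$, create:

- a main counter with target $\nu-q$ and price $|I|/\nu$;
- for each element, a counter with target $\mu$ and price $|I|/(3\nu\mu)$;
- for each triple, a *long* commodity that uses its run and the main counter;
- for each child, a *short* commodity that uses that child and the counter of its element.

Each of these commodities has its source at the inner end of its interval. Its receivers are the outer end of the interval and the middle vertex of its counter. The counters of one level contribute at most $(\nu+2\mu)/\nu+3q/\nu\le6$ to $Z$, so $Z\le7\mu$.

Given a fractional perfect matching $(t_\tau)$, use value $t_\tau$ for the short commodities of $\tau$, value $1-t_\tau$ for its long commodities, and value $\mu$ for the fillers. Each level puts load 1 on the trunk and each counter meets its target, so $\Lambda=0$. In a yes-instance this solution can be taken integral.

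Now fix a feasible integral solution for a no-instance, and a block $I$ of level less than $\mu$. Let $g$ and $g_x$ be the non-filler loads of its main and element counters, and put

$$\eta(I)=\frac{|g-(\nu-q)|}{\nu}+\sum_x\frac{|g_x-\mu|}{3\nu\mu}.$$

These counters contribute at least $|I|\eta(I)$ to $\Lambda$. For a child $J$ of $I$, let $\xi(J)$ be the value of its short commodity, plus the value of the long commodity of its run, minus 1. This is an integer that is at least $-1$. Let $\rho(I)$ be the fraction of children with $\xi(J)=-1$.

**Claim 14.** *The average of $\xi$ over the children of $I$ has absolute value at most $\eta(I)$. Moreover $\rho(I)+\eta(I)\ge\gamma$, where $\gamma=\delta/72$.*

*Proof.* The average is $g/\nu+\sum_xg_x/(3\nu\mu)-1$, which vanishes when all targets are met. This gives the first assertion. Since $\xi\ge-1$, the average of $|\xi|$ is then at most $\eta(I)+2\rho(I)$.

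Set $\hat t_\tau=1$ if the long commodity of $\tau$ has value zero, and $\hat t_\tau=0$ otherwise. For a child $J$ in the run of $\tau$, the value of its short commodity is within $|\xi(J)|$ of $\hat t_\tau$. Hence

$$\mu\sum_x\Big|\sum_{\tau\ni x}\hat t_\tau-1\Big|\le\sum_x|g_x-\mu|+\sum_J|\xi(J)|.$$

Divide by $3\nu\mu$ and use (2) and $\nu\le3q$ to obtain $\delta/36\le2\eta(I)+2\rho(I)$. ∎

Choose an outward arc of the trunk uniformly at random. Let $I_j$ be its block of level $j$, and let $X_j=\xi(I_1)+\dots+\xi(I_j)$. The arc has load $\mu+X_\mu\le\mu$, so

$$\Lambda\ge\mathbb E|X_\mu|+\sum_{j<\mu}\mathbb E\,\eta(I_j).\tag{4}$$

By Claim 14, $|\mathbb E[X_{j+1}-X_j\mid I_j]|\le\eta(I_j)$. Thus $\mathbb E|X_j|\le\mathbb E|X_{j+1}|+\mathbb E\,\eta(I_j)$, and (4) gives $\mathbb E|X_j|\le\Lambda$ for every $j$.

Let $R=\lceil\sqrt\mu\rceil$. Define $f(x)=x^2$ for $|x|\le R$, and $f(x)=2R|x|-R^2$ otherwise. This function is convex, with $|f'|\le2R$ and $f(x)\le2R|x|$. For integers $x$ with $|x|<R$ we have $f(x-1)=f(x)-f'(x)+1$. Therefore

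$$\mathbb E[f(X_{j+1})\mid I_j]\ge f(X_j)-2R\,\eta(I_j)+\rho(I_j)\,[\,|X_j|<R\,].$$

By Claim 14 and Markov's inequality,

$$\mathbb Ef(X_{j+1})-\mathbb Ef(X_j)\ge\gamma-3R\,\mathbb E\,\eta(I_j)-\Lambda/R.$$

Summing over $j<\mu$ and using (4), we get $\gamma\mu\le(3R+\mu/R)\Lambda\le7\sqrt\mu\,\Lambda$. As $Z\le7\mu$, every feasible integral solution has weight at most $(1-\gamma/(49\sqrt\mu))Z$. This proves Theorem 4. ∎

## 5 Closing Remarks

For two terminals, weight OPT can be attained by exceeding the capacities by an additive constant [11]. This is impossible for three terminals. If violation $g$ always sufficed, we could first lower all capacities by $g$, losing at most a $g/\mu$ fraction of OPT, and contradict the integrality gaps above.

We have not determined the dependence on $k$. Both algorithms lose a factor of $k$ in the error term, whereas our lower bounds use only three terminals. What are the thresholds when $k$ grows with $\mu$?

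For arc capacities we have treated only packing. It would be interesting to know whether arc-$k$-WMT-cover has the same threshold, and whether SampleAndRepair can be derandomized.

## References

[1] G. Bohus. On the discrepancy of 3 permutations. *Random Structures & Algorithms*, 1(2):215–220, 1990.

[2] R. Cairoli. Une inégalité pour martingales à indices multiples et ses applications. In *Séminaire de Probabilités IV*, pages 1–27. Springer, 1970.

[3] V. T. Chakaravarthy and S. Roy. Approximating maximum weight K-colorable subgraphs in chordal graphs. *Inf. Process. Lett.*, 109(7):365–368, 2009.

[4] C. Chekuri, M. Mydlarz, and F. B. Shepherd. Multicommodity demand flow in a tree and packing integer programs. *ACM Trans. Algorithms*, 3(3):27, 2007.

[5] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 43(6):1831–1879, 2014.

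[6] J. Chuzhoy and J. Naor. New hardness results for congestion minimization and machine scheduling. *J. ACM*, 53(5):707–721, 2006.

[7] F. Eisenbrand, D. Pálvölgyi, and T. Rothvoß. Bin packing via discrepancy of permutations. *ACM Trans. Algorithms*, 9(3):24, 2013.

[8] Y. Emek, S. Kutten, M. Shalom, and S. Zaks. Multicast communications in tree networks with heterogeneous capacity constraints. arXiv:1904.10215, 2019.

[9] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18(1):3–20, 1997.

[10] E. Harb. Improved integrality gap for multicommodity flow on trees. arXiv:2609.07949, 2026.

[11] J. Könemann, O. Parekh, and D. Pritchard. Multicommodity flow in trees: Packing via covering and iterated relaxation. *Algorithmica*, 68(3):776–804, 2014.

[12] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7(2):151–160, 1986.

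[13] A. Newman, O. Neiman, and A. Nikolov. Beck's three permutations conjecture: A counterexample and some consequences. In *Proc. 53rd FOCS*, pages 253–262, 2012.

[14] E. Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4:133–157, 1994.

[15] D. Pritchard and D. Chakrabarty. Approximability of sparse integer programs. *Algorithmica*, 61(1):75–93, 2011.

[16] P. Raghavan and C. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7:365–374, 1987.

[17] A. Schrijver. *Combinatorial Optimization*. Springer, 2003.
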